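# Recovering the scrap value from one path of irreversible investment: a Sturm theorem for the investment exercise boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the scrap value can be read from the behaviour of a firm in Chiarolla's finite horizon capacity expansion problem. The coefficients are known, deterministic, bounded and measurable, the volatility is non-degenerate, the conversion factor is Lipschitz, and the Inada condition holds. Apart from meetings at the myopic capacity, the boundaries of two distinct marginal scrap values meet at most as often as those marginal values cross, and only finitely often on compact subsets of $[0,T)$. Under local regularity of the data, the exception cannot occur if the logarithm of the myopic capacity rises over a short time $s$ at a rate below $\frac{3\sqrt3}{2}\|\sigma_C\|\sqrt s$, and this constant is sharp. Without that regularity it is still true, almost surely, that the firm invests at infinitely many non-exceptional times in every interval in which it invests at all. Hence one optimal path, observed exactly on any such interval, determines the marginal scrap value at every capacity. No finite set of dates separates all scrap values.

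## 1 Introduction

This paper concerns an inverse problem for stochastic capacity expansion with irreversible investment on a finite interval $[0,T]$. Chiarolla [8], building on [10] and [9], solves the direct problem when the firm receives a state dependent scrap value $G$ at time $T$. For deterministic coefficients the firm invests just enough to keep its capacity above a curve $\hat y(t)$, the investment exercise boundary. The scrap value is the distinctive ingredient of that model, and an outside observer does not see it until the firm is wound up. *Does the firm reveal $G$ earlier, through its investment?*

The observer does not see the curve $\hat y$ either. One path shows it only at the times of investment, which form a nowhere dense set. With measurable coefficients $\hat y$ has no smoothness that would allow us to fill the gaps. So we must understand on how large a set two different boundaries can agree.

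The closest results known to us use richer data. Kruse and Strack [15] fix the payoff of a stopping problem and recover a time dependent transfer from the whole boundary. Ghanmi, Mani-Aouadi and Triki [14] recover the initial temperature of a one-phase Stefan problem from the front on a full time interval, with a stability estimate. Cârstea et al. [7] recover an obstacle from a Dirichlet-to-Neumann map.

Our method descends from Sturm's zero number argument (cf. [17], [2]). For the Stefan problem it is known that a meeting of two fronts lowers the zero number ([12]; [16], Remark 3.2). That argument uses a differentiable front and the classical Hopf lemma. Neither is available here, and the conclusion can fail: there are models in which *all* scrap values give the same boundary on a Cantor set of times.

We identify the obstruction. Let $y_m(t)$ be the myopic capacity, at which marginal profit equals the user cost of capital (cf. [3], [19]). One always has $\hat y\le y_m$. Under the assumptions of Section 2, we prove that a Hopf lemma holds wherever $\hat y<y_m$, with no regularity of the boundary. This gives a sharp bound on the number of meetings below $y_m$. For locally regular data we find the critical rate of growth of $y_m$ at which $\hat y=y_m$ becomes possible. Finally we show that, almost surely, investment in an interval is never confined to such times, which answers the question. These are uniqueness results for exact observations, and we prove no stability estimate.

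The paper is organized as follows. Section 2 sets the model. Section 3 counts the meetings of two boundaries, and Section 4 studies the myopic times. Section 5 recovers the scrap value from one path, together with the future conversion factor. Appendix A proves the basic facts about the stopping problem.

## 2 The Model

As in [8], capacity evolves according to
$$dC(t)=C(t)[-\mu_C(t)\,dt+\sigma_C^\top(t)\,dW(t)]+f_C(t)\,d\nu(t),\qquad C(0)=y>0 .$$
The firm chooses a non-decreasing, left-continuous, adapted $\nu$ with $\nu(0)=0$ to maximize
$$E\Big\{\int_0^T e^{-\int_0^t\mu_F}\tilde R(C(t),w(t),r(t))\,dt+e^{-\int_0^T\mu_F}G(C(T))-\int_{[0,T)}e^{-\int_0^t\mu_F}d\nu(t)\Big\}.$$
Here $\tilde R$ is the reduced production function, $w$ the wage and $r$ the interest rate. The following assumptions hold throughout.

**Assumption-[det].** The functions $\mu_C\ge0$, $\mu_F\ge0$ and $\sigma_C$ are deterministic, bounded and Borel. Both $\bar\mu:=\mu_C+\mu_F$ and $\|\sigma_C\|$ are bounded away from zero. The functions $w,r,f_C$ are deterministic, positive and continuous, and $f_C$ is Lipschitz.

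**Assumption-[R].** $\tilde R\ge0$ is continuous. In $C$ it is increasing, strictly concave and differentiable, with $\tilde R_C(0+,w,r)=\infty$ and $\tilde R_C(\infty,w,r)=0$.

**Assumption-[G].** Every scrap value $G\ge0$ is concave, non-decreasing and $C^1$, with $G'(\infty)=0$ and $G'(0)f_C(T)\le1$.

Relative to the deterministic case of [8] with the Inada condition, we have added non-degeneracy of $\sigma_C$ and the Lipschitz property of $f_C$.

Put $\pi(t,y):=\tilde R_C(y,w(t),r(t))$. By concavity $\pi$ is jointly continuous, $\pi\le c(1+1/y)$, and its limits at $0$ and $\infty$ are uniform in $t$. Here and below $c$ denotes a positive constant that may change from line to line.

Let $C^o$ be the uncontrolled capacity started at $1$, and let $dQ/dP=C^o(T)e^{\int_0^T\mu_C}$. With $Y(s)=yC^o(s)/C^o(t)$, the shadow value of capital is
$$v(t,y)=\inf_{t\le\tau\le T}E^Q\Big\{\int_t^\tau e^{-\int_t^s\bar\mu}\pi(s,Y(s))\,ds+e^{-\int_t^\tau\bar\mu}\Big[\frac{\mathbf 1_{\{\tau<T\}}}{f_C(\tau)}+G'(Y(T))\mathbf 1_{\{\tau=T\}}\Big]\Big\}.$$
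The boundary is $\hat y(t):=\sup\{y:v(t,y)=1/f_C(t)\}$, and the optimal capacity is
$$\hat C(t)=C^o(t)\Big[y\vee\sup_{s<t}\frac{\hat y(s)}{C^o(s)}\Big]\tag{2.1}$$
(cf. [4] and [8], Appendix A). We use no other result of [8].

The *myopic capacity* $y_m(t)$ is the solution $y$ of
$$\pi(t,y)=\limsup_{s\downarrow0}\frac1s\int_t^{t+s}\Big(\frac{\bar\mu}{f_C}+\frac{f_C'}{f_C^2}\Big).$$
We set $y_m(t)=\infty$ if the right side, the user cost, is not positive. The function $y_m$ does not depend on $G$. We call $t<T$ *myopic* for $G$ if $\hat y(t)=y_m(t)$.

We now pass to Brownian coordinates. Set $A(t)=\int_0^t\|\sigma_C\|^2$ and $D(t)=\int_0^t(\frac12\|\sigma_C\|^2-\mu_C)$. Then $X_{A(t)}:=\log(yC^o(t))-D(t)$ defines a standard $Q$-Brownian motion. Put
$$p(A(t))=\frac{e^{-\int_0^t\bar\mu}}{f_C(t)},\qquad h(A(t),x)=\frac{e^{-\int_0^t\bar\mu}\,\pi(t,e^{x+D(t)})}{\|\sigma_C(t)\|^2},\qquad g(x)=e^{-\int_0^T\bar\mu}G'(e^{x+D(T)}),$$
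$$U(A(t),x)=e^{-\int_0^t\bar\mu}\big[1/f_C(t)-v(t,e^{x+D(t)})\big].$$
Let $b(A(t))=\log\hat y(t)-D(t)$ and $m(A(t))=\log y_m(t)-D(t)$.

In all proofs we use the new clock, still written $t\in[0,T]$, and $P,E$ refer to $Q$, which has the same null sets. The letter $B$ denotes Brownian motion started at $0$. With $k:=-p'-h$ and $\phi:=p(T)-g$,
$$U(t,x)=\sup_{t\le\tau\le T}E_{t,x}\Big\{\int_t^\tau k(s,X_s)\,ds+\phi(X_T)\mathbf 1_{\{\tau=T\}}\Big\}.\tag{2.2}$$
The function $\phi$ is continuous and non-decreasing, with $\phi\ge0$ and $\phi(\infty)=p(T)$. The function $k$ has these properties:

- $-c(1+e^{-x})\le k\le c$, and $\sup_tk(t,x)\to-\infty$ as $x\to-\infty$;
- the functions $k(t,\cdot)$ are equicontinuous on compact sets;
- $\inf_t[k(t,x')-k(t,x)]>0$ for $x<x'$.

In particular,
$$E\int_0^s|k(t+s',x+z+B_{s'})-k(t+s',x)|\,ds'=o(s)\quad\text{as }s\downarrow0,\ z\to0 .\tag{2.3}$$
Since $A$ is bi-Lipschitz,
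$$\limsup_{s\downarrow0}\frac1s\int_t^{t+s}k(s',x)\,ds'\quad\text{has the sign (}+,\,0\text{ or }-\text{) of }x-m(t).\tag{2.4}$$
Write $\mathcal H=\partial_t+\frac12\partial_{xx}$. The next Proposition is proved in Appendix A.

**Proposition 2.1.**

(i) $U$ is continuous and non-decreasing in $x$, with $0\le U\le p$ and $U(T,\cdot)=\phi$. Also $U(t,x)\to p(t)$ uniformly in $t$ as $x\to\infty$.

(ii) $U(s,X_s)+\int_t^sk$ is a supermartingale. It is a martingale up to the optimal time $\tau^*:=\inf\{s\ge t:U(s,X_s)=0\}\wedge T$.

(iii) $U(t,x)=0$ if $k\le-(1+\frac1{T-t})\max_{[t,T]}p$ on $[t,T]\times(-\infty,x+1]$.

(iv) On $[0,T)$, $U(t,x)=0$ if and only if $x\le b(t)$. The function $b$ is upper semicontinuous, locally bounded below and bounded above by a constant $M$. Moreover $b\le m$.

(v) $\mathcal HU=-k\mathbf 1_{\{U>0\}}$ in the sense of distributions.

We also use two published results.

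**[BU]** (backward uniqueness, [13]) A bounded solution of $\mathcal Hu=0$ on $[t,T']\times[M',\infty)$ which vanishes at time $t$ vanishes identically. No condition is imposed at $x=M'$.

**[FKG]** ([5]) Two Borel sets of Brownian paths, each preserved when the path is raised pointwise, are positively correlated.

## 3 Counting the meetings of two boundaries

Let $G_1,G_2$ be scrap values with $G_1'\not\equiv G_2'$, all other data being common. Set
$$u:=U_2-U_1,\qquad\bar b:=b_1\vee b_2,$$
so that $u(T,\cdot)=g_1-g_2$. Proposition 2.1(iv) gives, for $t<T$,
$$b_1(t)>b_2(t)\ \Longrightarrow\ u(t,\cdot)\ge0\text{ on }(-\infty,\bar b(t)]\ \text{ and }\ u(t,\bar b(t))>0,\tag{3.1}$$
and symmetrically. If $b_1(t)=b_2(t)$, then $u(t,\cdot)=0$ on $(-\infty,\bar b(t)]$.

**Lemma 3.1.** (i) For each $t<T$, the zeros of $u(t,\cdot)$ in $(\bar b(t),\infty)$ are isolated. (ii) The set $\{b_1\ne b_2\}$ is dense in $[0,T)$.

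**Proof.** On the relatively open set $\{x>\bar b(t)\}$ we have $\mathcal Hu=0$, so $u$ is analytic in $x$ there. This includes $t=0$, since the equation runs backward in time.

If (i) fails, then $u(t,\cdot)=0$ on $(\bar b(t),\infty)$. By [BU], $u=0$ on $[t,T)\times[M+1,\infty)$, where $M\ge\sup\bar b$. By analyticity, $u(s,\cdot)=0$ on $[\bar b(s),\infty)$ for every $s\in[t,T)$. Now (3.1) forces $b_1(s)=b_2(s)$, so $u(s,\cdot)\equiv0$. Letting $s\uparrow T$ gives $g_1=g_2$, a contradiction.

If $b_1=b_2$ on an open interval $J$, then $\mathcal Hu=0$ on $J\times\mathbb R$ by Proposition 2.1(v). For $t\in J$ the function $u(t,\cdot)$ is then analytic on $\mathbb R$ and vanishes on a half-line. This contradicts (i). $\square$

A *path of sign* $\varsigma\in\{+,-\}$ is a continuous $\gamma:[t,T]\to\mathbb R$ with $\varsigma u(s,\gamma(s))>0$ for all $s\in[t,T]$. Paths of opposite signs never meet.

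**Lemma 3.2.** If $\varsigma u(t,x)>0$, then a path of sign $\varsigma$ starts at $(t,x)$.

**Proof.** Say $u(t,x)>0$. Let $\rho$ be the first zero of $u(s,X_s)$, capped at $T$. Before $\rho$ we have $U_2>0$, so Proposition 2.1(ii) gives $0<u(t,x)\le E_{t,x}u(\rho,X_\rho)$. Thus with positive probability $u(s,X_s)>0$ on all of $[t,T]$. $\square$

The next Lemma replaces Hopf's. It compares an expected lifetime with a survival probability, as does the boundary Harnack principle with a right hand side [1]. Here the comparison comes from optimality instead of the geometry of the boundary.

**Lemma 3.3.** Suppose $b_1(t_0)=b_2(t_0)=x_0<m(t_0)$. For every $\delta\in(0,T-t_0)$, the function $u$ takes both strict signs on $[t_0,t_0+\delta]\times(-\infty,x_0+\delta]$.

**Proof.** Suppose not. By symmetry we may assume $u\ge0$ on that set. By Lemma 3.1(i) choose $a\in(0,\delta)$ with $x_0+2a<m(t_0)$ and $u(t_0,x_0+a)>0$. By continuity and (2.4), there are $\kappa>0$ and $\theta\in(t_0,t_0+\delta)$ such that
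$$u(s,x_0+a)\ge\kappa,\qquad\int_{t_0}^sk(s',x_0+2a)\,ds'\le-\kappa(s-t_0),\qquad s\in[t_0,\theta].$$
Start $X$ at $(t_0,x_0)$. For $0<\varepsilon<a$ set
$$\tau=\inf\{s:X_s+\varepsilon\le b_1(s)\}\wedge T,\qquad\rho=\inf\{s:X_s\ge x_0+a\}\wedge\theta,$$
and let $\eta=\tau\wedge\rho$ and $q=P(\rho<\tau)$. Proposition 2.1(ii) gives
$$0<U_1(t_0,x_0+\varepsilon)=E\Big\{\int_{t_0}^\eta k(s,X_s+\varepsilon)\,ds+U_1(\rho,X_\rho+\varepsilon)\mathbf 1_{\{\rho<\tau\}}\Big\},\tag{3.2}$$
$$0=U_2(t_0,x_0)\ge E\Big\{\int_{t_0}^\eta k(s,X_s)\,ds+U_2(\rho,X_\rho)\mathbf 1_{\{\rho<\tau\}}\Big\}.\tag{3.3}$$
Up to time $\eta$ we have $X_s+\varepsilon\le x_0+2a$. So the right side of (3.2) is at most $-\kappa E(\eta-t_0)+q\max p$. Hence
$$q>0,\qquad E(\eta-t_0)\le q\max p/\kappa .\tag{3.4}$$

Since $b_1$ is locally bounded below, up to time $\eta$ the process stays in a compact set independent of $\varepsilon$. Subtract (3.2) from (3.3), and use the equicontinuity of $k$, the continuity of $U_1$ and (3.4). This yields
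$$E\{u(\rho,X_\rho);\rho<\tau\}\le o(1)\,[E(\eta-t_0)+q]=o(1)\,q\qquad(\varepsilon\downarrow0).$$
On the other hand $u(\rho,X_\rho)\ge\kappa\mathbf 1_{\{\rho<\theta\}}$. Both events $\{\rho<\theta\}$ and $\{\rho<\tau\}$ are preserved when the path is raised. By [FKG] the left side is at least $\kappa P(\rho<\theta)\,q$. Since $P(\rho<\theta)>0$ does not depend on $\varepsilon$, we have a contradiction. $\square$

Call $t<T$ a *non-myopic meeting time* if $\hat y_1(t)=\hat y_2(t)<y_m(t)$. Say that the sign $\varsigma$ is *available* at $t$ if either $\varsigma(\hat y_1(t)-\hat y_2(t))>0$ or $t$ is a non-myopic meeting time. An *alternation of length* $n$ consists of times $t_0<\dots<t_n<T$ carrying alternating available signs.

**Theorem 3.4.** Let $G_1'\not\equiv G_2'$, and let $N\le\infty$ be the number of sign changes of $G_1'-G_2'$ on $(0,\infty)$.

(i) Every alternation has length at most $N$.

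(ii) For each $T'<T$, the alternations in $[0,T']$ have bounded length, even if $N=\infty$.

(iii) There are at most $N$ non-myopic meeting times, and finitely many in each $[0,T']$. The same bounds hold for the number of sign changes of $\hat y_1-\hat y_2$.

**Proof.** We first prove a claim. *If $\varsigma$ is available at $t$ and $t^+>t$, then a path $\gamma'$ of sign $\varsigma$ starts at some time in $[t,t^+)$. Given a path $\gamma$ of sign $-\varsigma$ defined on $[t,T]$, we can arrange that $\gamma'<\gamma$.*

Indeed $\varsigma u(t,\cdot)\ge0$ on $(-\infty,\bar b(t)]$, so $\gamma(t)>\bar b(t)$. If $b_1(t)\ne b_2(t)$, start $\gamma'$ at $(t,\bar b(t))$, using (3.1) and Lemma 3.2. Otherwise choose $\delta<t^+-t$ so small that $\gamma>\bar b(t)+\delta$ on $[t,t+\delta]$, and start $\gamma'$ at a point given by Lemma 3.3. In both cases $\gamma'$ starts below $\gamma$, and so stays below it.

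(i) Applying the claim at $t_0,\dots,t_n$ in turn produces paths $\gamma_0>\dots>\gamma_n$ of alternating signs. At time $T$ they exhibit $n$ sign changes of $g_1-g_2$.

(ii) By Lemma 3.1 choose $t'\in(T',T)$ with $b_1(t')\ne b_2(t')$, and fix a path $\gamma$ of either sign starting at time $0$. Take an alternation of length $n$ in $[0,T']$. Discarding $t_0$ if necessary, the claim produces $n$ further paths below $\gamma$, all starting before $t'$, with alternating signs. So $u(t',\cdot)$ has at least $n$ sign changes on $(-\infty,\gamma(t')]$. By (3.1) and Lemma 3.1(i) it has only finitely many there.

(iii) Any $n$ non-myopic meeting times, followed by a later time with $b_1\ne b_2$, form an alternation of length $n$. Such a later time exists by Lemma 3.1(ii). Now apply (i) and (ii). The last assertion is immediate from them. $\square$

If $G_1'\ge G_2'$, then $U_1\le U_2$, so $\hat y_2\le\hat y_1\le y_m$. The case $N=0$ therefore says exactly when comparison is strict.

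**Corollary 3.5.** Let $G_1'\ge G_2'$ and $G_1'\not\equiv G_2'$. Then $\hat y_1(t)>\hat y_2(t)$ if and only if $t$ is not myopic for $G_2$.

Finitely many dates never suffice, and the count in Theorem 3.4 is attained whenever myopic times are absent.

**Proposition 3.6.** For any $n$ dates in $[0,T)$ there are scrap values with $G_1'\not\equiv G_2'$ and $N\le n$ whose boundaries agree at those dates.

**Proof.** For $a$ in the unit sphere of $\mathbb R^{n+1}$ put
$$G_a'(y)=\frac1{f_C(T)}F_a\Big(\frac1{1+y}\Big),\qquad F_a(\zeta)=\zeta+\delta\,\zeta(1-\zeta)\sum_{j=0}^na_j\zeta^j .$$
Choose $\delta>0$ so small that $F_a'\ge\frac12$ on $[0,1]$. Then Assumption-[G] holds.

For $\zeta=1/(1+e^x)$ we have $d\zeta/dx=-\zeta(1-\zeta)$, and $\log[\zeta(1-\zeta)]$ is $1$-Lipschitz in $x$. Also $|F_a-F_{a'}|\le c|a-a'|\zeta(1-\zeta)$. Hence $g_{a'}(x)\ge g_a(x+\varepsilon)$ for all $x$, with $\varepsilon=c|a-a'|$ and $a'$ near $a$. Since $k$ increases in $x$, (2.2) gives $U_{a'}(t,x)\le U_a(t,x+\varepsilon)$, so $b_{a'}\ge b_a-\varepsilon$. By symmetry $a\mapsto b_a(t)$ is continuous.

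By the Borsuk–Ulam theorem there is $a$ with $b_a=b_{-a}$ at the $n$ dates. The difference $G_a'-G_{-a}'$ is non-zero and has at most $n$ sign changes. $\square$

## 4 The myopic times

Under the condition $\bar\mu\le-f_C'/f_C$ used in [8], one has $y_m\equiv\infty$ and no time is myopic. In general, myopic times arise when $y_m$ rises so fast that excess capacity is soon absorbed. We now find the critical speed. Set
$$K^*=\frac{3\sqrt3}2,\qquad\Psi(s,z)=\tfrac16\big[(z-\sqrt{3s})^+\big]^2(z+2\sqrt{3s}).$$
The role of Hermite zeros in square root boundaries, used below, is classical (cf. [6], [11]).

**Lemma 4.1.** (i) If $a\ge0$ is continuous and non-increasing and $\tau$ is a bounded stopping time, then
$$E\Big\{\int_0^\tau a(s)(B_s-K^*\sqrt s)\,ds+a(\tau)\Psi(\tau,B_\tau)\Big\}\le0 .$$
(ii) If $K<K^*$, there is a bounded stopping time $\tau$, with $B$ bounded on $[0,\tau]$, such that $E\int_0^\tau(B_s-K\sqrt s)\,ds>0$.

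**Proof.** The function $\Psi\ge0$ is $C^1$ with locally bounded $\Psi_{zz}$, and
$$\mathcal H\Psi=-(z-K^*\sqrt s)\mathbf 1_{\{z>\sqrt{3s}\}}\le-(z-K^*\sqrt s).$$
Itô's formula gives (i).

For (ii), let $\tau_\infty=\inf\{s\ge1:B_s\le\sqrt{3s}\}$, which is a.s. finite, and $\tau_n=\tau_\infty\wedge n$. Let $H(s,z)=z^3-3sz$. On $\{B_1>\sqrt3\}$ the process $H(s\wedge\tau_\infty,B_{s\wedge\tau_\infty})$, $s\ge1$, is a martingale with limit $0$ and mean $c_1:=E\{H(1,B_1);B_1>\sqrt3\}>0$. If $E\tau_\infty^{3/2}$ were finite, the Burkholder–Davis–Gundy inequality would make it uniformly integrable. Hence $E\tau_\infty^{3/2}=\infty$.

Since $6\Psi\le H$ on $\{z\ge\sqrt{3s}\}$,
$$E\int_1^{\tau_n}(B_s-K^*\sqrt s)\,ds=E\Psi(1,B_1)-E\Psi(\tau_n,B_{\tau_n})\ge-c_1/6 .$$
Therefore $E\int_0^{\tau_n}(B_s-K\sqrt s)\,ds\ge\frac23(K^*-K)E\tau_n^{3/2}-c\to\infty$. Fix a large $n$, and stop also when $|B|$ reaches a large level. $\square$

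**Theorem 4.2.** Suppose $\bar\mu$, $\|\sigma_C\|$ and a version of $f_C'$ are right-continuous. Let $y_m(t_0)<\infty$, and let $\partial_y\pi$ exist and be continuous and negative near $(t_0,y_m(t_0))$. If
$$\limsup_{s\downarrow0}\frac{\log y_m(t_0+s)-\log y_m(t_0)}{\sqrt s}<\frac{3\sqrt3}2\,\|\sigma_C(t_0)\|,\tag{4.1}$$
then $t_0$ is not myopic for any scrap value.

**Proof.** Put $x_0=m(t_0)$. In the new clock, (4.1) gives $K<K^*$ with $m(t_0+s)\le x_0+K\sqrt s$ for small $s$. By right-continuity $k(t,\cdot)$ vanishes at $m(t)$, so $k(t_0+s,x_0+K\sqrt s)\ge0$. Also $k_x(t,x)$ tends to some $a_0>0$ as $t\downarrow t_0$ and $x\to x_0$. Thus
$$k(t_0+s,x_0+z)\ge a_0(z-K\sqrt s)-o(|z|+\sqrt s).$$
In (2.2) use the stopping time of Lemma 4.1(ii), rescaled by $\lambda$ in space and $\lambda^2$ in time. Then $U(t_0,x_0)\ge\lambda^3(c-o(1))>0$ for small $\lambda$. Hence $b(t_0)<x_0$. $\square$

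**Proposition 4.3.** Let $F\subset[0,1]$ be a compact null set containing $0$ and $1$, whose gaps $J_i$ satisfy $\sum_i|J_i|^{1/2}<\infty$. There is a model with $T=2$ and $\sigma_C=1$, satisfying the regularity hypotheses of Theorem 4.2, in which
$$\log y_m(t)=\ell(t):=K^*\sum_i|J_i\cap[0,t]|^{1/2}\ \text{ on }[0,1),\qquad y_m=\infty\ \text{ on }[1,2),$$
and every $t\in F\setminus\{1\}$ is myopic for every scrap value.

**Proof.** Take $\mu_C=\frac12$, $\mu_F=0$ and $\tilde R=2\sqrt C$. Then $A(t)=t$, $D=0$ and $h=e^{-(t+x)/2}$. Take $f_C=e^{-t/2}/p$, where
$$p(t)=p_0+\int_{t\wedge1}^1e^{-(s+\ell(s))/2}\,ds$$
and $p_0>0$ is to be chosen. The myopic capacity is as stated. By convexity of the exponential,
$$k(t,x)\le a(t)(x-\ell(t))\ \text{ for }t<1,\qquad a(t):=\tfrac12e^{-(t+\ell(t))/2},$$
and $a$ is continuous and non-increasing.

On $[1,2]$ we have $k=-h$ and $U\le p=p_0$. For small $p_0$, Proposition 2.1(iii) gives $U(1,x)=0$ for $x\le\ell(1)+1$, whatever the scrap value. Taking also $p_0\le a(1)/6$, we get
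$$U(1,x)\le\tfrac16a(1)\big[(x-\ell(1))^+\big]^3 .$$

Let $t_0\in F\setminus\{1\}$. Subadditivity of the square root gives $\ell(t_0+s)\ge\ell(t_0)+K^*\sqrt s$ for $s\le1-t_0$. Since $\Psi(s,z)\ge\frac16[(z-K^*\sqrt s)^+]^3$, it follows that $U(1,\ell(t_0)+z)\le a(1)\Psi(1-t_0,z)$. Apply Proposition 2.1(ii) and Lemma 4.1(i) at the time $\tau^*\wedge1$. They give $U(t_0,\ell(t_0))\le0$, so $b(t_0)=m(t_0)$. $\square$

For $F=\{1-2^{-j}:j\ge0\}\cup\{1\}$, the upper limit in (4.1) is at most $K^*$ whenever $y_m(t_0)<\infty$. Yet all boundaries agree at infinitely many times in $[0,1]$. So the strict inequality in (4.1) cannot be relaxed, and the exception in Theorem 3.4 cannot be removed. The set $F$ may also be a Cantor set, for instance the one with ratio $1/5$.

## 5 Reading the scrap value from one path

We return to the standing assumptions, under which myopic times may be numerous. We shall show that investment cannot be confined to them. The reason is that a firm which invests at a myopic time is exceptionally likely to invest again.

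**Lemma 5.1.** Fix $t<T$ and $x_0=b(t)$.

(i) $U(t+s,x_0+z)\le c(s+z^2)$ for $0\le s\le T-t$ and $z\in\mathbb R$.

(ii) If $t$ is myopic, then $\liminf_{z\downarrow0}U(t,x_0+z)/z^2=0$.

(iii) If $t\le\theta<T$ and $U>0$ on $[t,\theta]\times\{x\}$, then $U(s,x+\varepsilon)-U(s,x)\ge c\varepsilon$ for all $s\in[t,\theta]$ and all small $\varepsilon>0$.

**Proof.** (i) The supermartingale property gives $EU(t+s,x_0+B_s)\le cs$. By monotonicity in $x$, $U(t+s,x_0+z)\le cs$ for $z\le2\sqrt s$.

For $z>2\sqrt s$, start $X$ at $(t+s,x_0+z)$. Let $\rho$ be the first $s'\ge s$ with $X_{t+s'}-x_0\le2\sqrt{s'}$, capped at $T-t$. Then
$$4E\rho\le E(X_{t+\rho}-x_0)^2=z^2+E\rho-s,$$
so $E\rho\le z^2/3$. Also $U(t+\rho,X_{t+\rho})\le c\rho$, by the previous case or by boundedness of $U$. Since $k\le c$ and $U\ge0$, Proposition 2.1(ii) gives $U(t+s,x_0+z)\le cE\rho$.

(ii) Let $\Gamma(s)=\int_t^{t+s}k(s',x_0)\,ds'$. By (2.4), $\max_{[0,s]}\Gamma=o(s)$, and $\Gamma(s_n)=o(s_n)$ along some sequence $s_n\downarrow0$. With $Z$ standard normal, put
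$$\xi_n=U(t+s_n,x_0+\sqrt{s_n}Z)/s_n .$$
The supermartingale property and (2.3) give $E\xi_n\to0$. By (i), $0\le\xi_n\le c(1+Z^2)$, so also $E\{\xi_ne^Z\}\to0$. The martingale property up to $\tau^*\wedge(t+s_n)$ and (2.3) now give
$$U(t,x_0+\sqrt{s_n})\le o(s_n)+EU(t+s_n,x_0+\sqrt{s_n}(1+Z))=o(s_n)+s_nE\{\xi_ne^{Z-1/2}\}=o(s_n).$$

(iii) Choose $d\in(0,T-\theta)$ with $U>0$ on $[t,\theta+d]\times[x-2d,x+2d]$. Using the optimal time for $(s,x)$ at both starting points,
$$U(s,x+\varepsilon)-U(s,x)\ge E_{s,x}\int_s^{\tau^*}[k(s',X_{s'}+\varepsilon)-k(s',X_{s'})]\,ds' .$$
Brownian motion killed outside $(x-2d,x+2d)$ has density at least $c$ on $[x-d,x+d]$ at times $s'\in[s+d/2,s+d]$. For $\varepsilon\le d$,
$$\int_{x-d}^{x+d}[k(s',z+\varepsilon)-k(s',z)]\,dz\ge\varepsilon\,[k(s',x+d)-k(s',x)]\ge c\varepsilon .\qquad\square$$

For $t<\theta<T$ define the Borel function
$$q_\theta(t,\varepsilon):=P\big(b(t)+\varepsilon+B_{s-t}>b(s)\text{ for all }s\in[t,\theta]\big).$$

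**Lemma 5.2.** $q_\theta(t,\varepsilon)\to0$ as $\varepsilon\downarrow0$. If $t$ is myopic, then $\inf_nn\,q_\theta(t,1/n)=0$.

**Proof.** Start $X$ at $(t,b(t)+\varepsilon)$ with $\varepsilon$ small, so that $q_\theta(t,\varepsilon)=P(\tau^*>\theta)$. Let $\rho$ be the hitting time of $M+1$, capped at $\theta$, and let $\eta=\tau^*\wedge\rho$. By Proposition 2.1(ii), the monotonicity of $k$, Lemma 5.1(iii) and [FKG],
$$U(t,b(t)+2\varepsilon)\ge E\{U(\eta,X_\eta+\varepsilon)-U(\eta,X_\eta)\}\ge c\varepsilon P(\rho<\theta<\tau^*)\ge c\varepsilon P(\rho<\theta)\,q_\theta(t,\varepsilon).$$
The probability $P(\rho<\theta)$ is bounded below as $\varepsilon\downarrow0$. Lemma 5.1(i) gives the first assertion. Lemma 5.1(ii) gives $\liminf_{\varepsilon\downarrow0}q_\theta(t,\varepsilon)/\varepsilon=0$, and the second assertion follows because $q_\theta$ is monotone in $\varepsilon$. $\square$

Let $I$ be the set of *investment times*, that is, of $t\in(0,T)$ such that the optimal control is not constant on any neighbourhood of $t$. It is closed in $(0,T)$. By (2.1), $\hat C(t+)=yC^o(t)e^{L_t}$ where, in the new clock,
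$$L_t:=\max_{s\le t}(b(s)-X_s)^+ .$$
Since $b$ is upper semicontinuous, the maximum is attained and $L$ is right-continuous.

If $t\in I$, then for every small $\delta$ the maximum defining $L_{t+\delta}$ is positive and is attained in $(t-\delta,t+\delta]$. Upper semicontinuity then gives
$$L_t=b(t)-X_t,\quad\text{that is,}\quad\hat C(t+)=\hat y(t),\qquad t\in I.\tag{5.1}$$
Since $b$ is finite, each open interval meets $I$ with positive probability. We can now state the main result.

**Theorem 5.3.** Fix a scrap value $G_1$ and an initial capacity $y$, with optimal capacity $\hat C$ and investment times $I$. Outside a single null set, the following hold for every open interval $J\subset(0,T)$ which meets $I$.

(i) $I\cap J$ contains infinitely many times that are not myopic for $G_1$.

(ii) If $G_2$ is any scrap value with $\hat y_2(t)=\hat C(t+)$ for all $t\in I\cap J$, then $G_2'\equiv G_1'$.

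**Proof.** For $s>0$ let $\sigma(s)=\inf\{t\ge s:L_t>L_s\}\wedge T$. This stopping time takes values in $I\cup\{T\}$. For any such stopping time $\sigma$, (5.1) and the strong Markov property give
$$P(L_\theta<L_\sigma+\varepsilon\mid\mathcal F_\sigma)=q_\theta(\sigma,\varepsilon)\quad\text{on }\{\sigma<\theta\},\tag{5.2}$$
where $\varepsilon>0$ may be $\mathcal F_\sigma$-measurable.

*Step 1: almost surely, $I$ has no isolated point and contains no interval.* An isolated point equals $\sigma(s)$, with $\sigma(s)<\theta$ and $L_\theta=L_{\sigma(s)}$, for some rationals $s,\theta$. This has probability zero by (5.2) and Lemma 5.2.

If $I$ contains a given rational interval, then $b-X$ is non-decreasing there by (5.1). Were this to have positive probability, the difference of two independent Brownian motions would have finite variation there with positive probability, which is impossible.

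*Step 2.* Fix rationals $0<s<\theta<T$. Let $\Omega_{s,\theta}$ be the event that $\sigma(s)<\theta$, $\theta\notin I$, and all times in $I\cap[s,\theta]$ are myopic. We show that it is null.

The Borel set $\Lambda=\{t<\theta:\inf_nn\,q_\theta(t,1/n)=0\}$ contains all myopic times before $\theta$, by Lemma 5.2. Fix $\kappa>0$. For $t\in\Lambda$, let $\varepsilon(t)$ be the largest number $1/n$ with $q_\theta(t,1/n)\le\kappa/n$.

Define stopping times $\sigma_\alpha$ for countable ordinals $\alpha$, starting from $\sigma_0=\sigma(s)$. If $\sigma_\alpha\in\Lambda$, put
$$\sigma_{\alpha+1}=\inf\{t:L_t\ge L_{\sigma_\alpha}+\varepsilon(\sigma_\alpha)\}\wedge T,$$
which exceeds $\sigma_\alpha$ by right-continuity. Otherwise put $\sigma_{\alpha+1}=\sigma_\alpha$. At limit ordinals take the supremum. All these times take values in $I\cup\{T\}$.

The map $\alpha\mapsto E\sigma_\alpha$ is bounded and non-decreasing, so it cannot increase strictly at every countable ordinal. Hence there is a countable $\beta$ with $\sigma_\beta\notin\Lambda$ a.s. On $\Omega_{s,\theta}$ this forces $\sigma_\beta>\theta$, and the first ordinal at which $\theta$ is exceeded is a successor. Up to a null set, $\Omega_{s,\theta}$ is therefore covered by the events $\{\sigma_\alpha\in\Lambda,\ \sigma_{\alpha+1}>\theta\}$, $\alpha<\beta$. By (5.2),
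$$\sum_{\alpha<\beta}P(\sigma_\alpha\in\Lambda,\ \sigma_{\alpha+1}>\theta)\le\kappa\,E\sum_{\alpha<\beta}\varepsilon(\sigma_\alpha)\mathbf 1_{\{\sigma_\alpha\in\Lambda\}}\le\kappa\,(EL_\theta+1).$$
The last inequality holds because each term, except at most one, is bounded by $L_{\sigma_{\alpha+1}}-L_{\sigma_\alpha}$ with $\sigma_{\alpha+1}\le\theta$. Since $b\le M$, we have $EL_\theta<\infty$. Now let $\kappa\downarrow0$.

*Step 3.* Discard the countably many null sets above. Suppose $I\cap J$ is non-empty and contains only finitely many non-myopic times. By Step 1 it is infinite. So some $t\in I\cap J$ has a neighbourhood in which all investment times are myopic. In it choose rationals $s<t<\theta$ with $\theta\notin I$, which is possible by Step 1. Then $\Omega_{s,\theta}$ occurs, a contradiction. This proves (i).

For (ii), shrink $J$ so that $\sup J<T$. By (i) and (5.1), the two boundaries have infinitely many non-myopic meeting times in $J$. Theorem 3.4(iii) gives $G_1'\equiv G_2'$. $\square$

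The observer needs neither the initial capacity nor the path of $W$, only the investment times in $J$ and the capacity just after each of them. The same data also reveal the conversion factor which the firm anticipates for the rest of its life.

**Corollary 5.4.** Consider two admissible pairs $(f_C^1,G_1)$ and $(f_C^2,G_2)$, all other data being common. Outside the null set of Theorem 5.3 for the first pair, suppose that $J$ meets $I$, that $f_C^1=f_C^2$ on $J$, and that $\hat y_2(t)=\hat C(t+)$ on $I\cap J$. Then $f_C^1=f_C^2$ on $[\inf J,T]$ and $G_1'\equiv G_2'$.

**Proof.** Choose $[s,\theta]\subset J$ such that $(s,\theta)$ meets $I$. On $[s,\theta]$ both $U_i$ solve (2.2) with the same $k$ and horizon $\theta$. Their terminal rewards $U_i(\theta,\cdot)$ are admissible by Proposition 2.1(i). Theorems 5.3(i) and 3.4(iii) give $U_1(\theta,\cdot)=U_2(\theta,\cdot)$.

The bounded function $u:=(p_1-U_1)-(p_2-U_2)$ vanishes at time $\theta$. It solves $\mathcal Hu=0$ on $\{x>\bar b(t)\}$, since $h$ is common. By [BU] and analyticity, $u(t,\cdot)=0$ on $[\bar b(t),\infty)$ for every $t\in[\theta,T)$.

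If $b_1(t)>b_2(t)$, then $U_1(t,\cdot)$ and $U_2(t,\cdot)$ have equal increments over $[b_1(t),b_1(t)+\varepsilon]$. By Lemma 5.1 the first is $O(\varepsilon^2)$ and the second is at least $c\varepsilon$, which is impossible. By symmetry $b_1(t)=b_2(t)$. Hence $p_1(t)-p_2(t)=u(t,\bar b(t))=0$ and $u(t,\cdot)\equiv0$. Letting $t\uparrow T$ gives $g_1=g_2$. $\square$

## Appendix A. Optimal stopping review

**Proof of Proposition 2.1.** (i) Monotonicity is clear from (2.2). The function $p-U$ is an infimum of non-negative costs, and
$$p(t)-U(t,x)\le E_{t,x}\Big\{\int_t^Th(s,X_s)\,ds+g(X_T)\Big\}.$$
This gives the bounds and the limit. The properties of $k$ and $\phi$ make $U$ continuous in $x$, uniformly in $t$. Dynamic programming gives, for $t<t'\le T$,
$$E_{t,x}\int_t^{t'}k(s,X_s)\,ds\le U(t,x)-E_{t,x}U(t',X_{t'})\le c(t'-t),\tag{A.1}$$
and joint continuity follows.

(ii) The reward process is dominated by an integrable variable and is continuous except for an upward jump at $T$. The claim is then the standard theory of optimal stopping (cf. [18], Chapter I).

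(iii) Let $\rho$ be the exit time from $(x-1,x+1)$, capped at $T$, and let $\eta=\tau^*\wedge\rho$. Then
$$P(\eta=\rho)\le E(X_\eta-x)^2+\frac{E(\eta-t)}{T-t}=\Big(1+\frac1{T-t}\Big)E(\eta-t).$$
Hence $U(t,x)\le E\int_t^\eta k\,ds+P(\eta=\rho)\max_{[t,T]}p\le0$.

(iv) The set $\{U=0\}$ is closed, and its sections are lower half-lines. The upper bound follows from (i) and $\min p>0$. The lower bound follows from (iii). If $x>m(t)$, then (2.3) and (2.4) give $E_{t,x}\int_t^{t+s}k>0$ for some small $s$, so $U(t,x)>0$.

(v) Dividing (A.1) by $t'-t$ and letting $t'\downarrow t$ shows that the distribution $\mathcal HU$ is locally bounded. By interior parabolic regularity, $U_t,U_x,U_{xx}\in L^2_{\rm loc}$. These derivatives vanish a.e. on $\{U=0\}$. On the open set $\{U>0\}$, the martingale property gives $\mathcal HU=-k$. $\square$
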